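# Each hidden ReLU layer gains exactly two orders of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with $L$ hidden layers of width $N$ has at most $(N+1)^L$ affine pieces on a line, so it cannot approximate a non-affine smooth function faster than $N^{-2L}$. Is this the only obstruction? The rate is attained for quadratics, but for general targets the known deep constructions reach only a fraction of the exponent. We prove that the error is of exact order $N^{-2L}$ for every sufficiently smooth non-affine function, at every depth and in every dimension. With $W$ nonzero weights, the exact order is $W^{-2\lceil L/2\rceil}$. We also determine the approximation exponent of every Hölder class at every depth: for smoothness $\beta$ in dimension $d$, it is $\min\{\beta/d,\,2\lceil L/2\rceil\}$. The least depth attaining the classical exponent $\beta/d$ is therefore exactly $2\lceil\beta/(2d)\rceil-1$. The proofs use an intermediate model in which the digits of the input select linear maps acting on a vector of registers. We simulate this model exactly, with one layer per digit, without computing any digit.

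## 1 Introduction

The works [25, 19, 16] identified a limit on what ReLU networks of fixed depth can gain from smoothness. One hidden layer suffices for universal approximation, as in the classical theorem [4]. However, if $f$ is twice continuously differentiable and not affine, then every network $\Phi$ with $L$ hidden layers of width $N$ satisfies
$$\|f-\Phi\|_{L^\infty}\ \ge\ c_f\,(N+1)^{-2L}.\tag{1}$$
For $f(x)=x^2$ this order is attained by composing sawtooth functions [22, 25, 11]. That construction is specific to quadratics, whose interpolation residual has the same amplitude in every cell of a uniform grid; see [8].

Other smooth functions are usually approximated by turning squares into products, and products into polynomials. Successive multiplications share the available depth, and part of the exponent is lost. For monomials of degree $k$, the construction in [11] gives the exponent $L/k$. For analytic functions, following [6, 14], Lai, Sun and Wang [10] obtain error $N^{-cL}$ with depth $O(L\log^2L)$, against the lower bound $N^{-2L}$.

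The same loss leaves open how deep a network must be to exploit finite smoothness. Petersen and Voigtlaender [16] approximate $\beta$-Hölder functions of $d$ variables in $L^p$, $p<\infty$, at the rate $W^{-\beta/d}$, with $W$ weights and
$$(2+\lceil\log_2\beta\rceil)(11+\beta/d)\tag{2}$$
layers. They show that depth of order $\beta/d$ is necessary. One hidden layer is known to give the exponent $\beta/d$ for smoothness up to $(d+3)/2$ [17, 24, 13], and the exponent $2$ in $L^2$ for very smooth functions [20]. Exponents beyond $\beta/d$ are possible when the depth grows polynomially with $W$ [26], a regime we do not consider.

In this paper, we show that the order in (1) is attained for every sufficiently smooth function, and we determine the least depth at which the exponent $\beta/d$ is reached. To the best of our knowledge, both questions were open.

The idea is to avoid multiplication altogether. When a cell is divided into $s$ parts, the Taylor polynomial on each part is a linear function of the Taylor polynomial on the cell. Values on a fine grid are therefore products of matrices selected by digits, a representation familiar from tensor methods [15]. Matrix products selected by digits were implemented by ReLU networks in [5], and affine register updates selected by a symbolic controller in [1]. Those implementations spend several layers on each selection. Our main step is to perform both the subdivision and the selection in one layer, using the positive homogeneity of the ReLU.

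To pass to several variables, we decompose functions into ridge functions, in the spirit of [17], using the pseudo-polar frequency grid [2]. We then sparsify by Maurey's method [18], with a multiscale allocation of neurons related to [12, 20]. The lower bounds follow known arguments [25, 16, 7, 3] and are included for completeness.

## 2 The Fixed-Depth Approximation Problem

We write $\Omega=[0,1]^d$, denote the uniform norm on $\Omega$ by $\|\cdot\|$, and let $\rho(t)=\max\{t,0\}$ act componentwise.

**Definition 2.1 (Network).** A network of *depth* $L\ge1$ is a composition
$$\Phi=T_{L+1}\circ\rho\circ T_L\circ\cdots\circ\rho\circ T_1$$
with affine maps $T_\ell$ and scalar output. Thus depth counts hidden layers. The *width* is the largest number of neurons in a hidden layer. The *size* is the number of nonzero matrix and bias entries. Weights are arbitrary real numbers, and empty layers are allowed.

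We denote by $E^{\rm wid}_L(f,N)$ the infimum of $\|f-\Phi\|$ over networks of depth $L$ and width at most $N$. We define $E^{\rm size}_L(f,W)$ in the same way for size at most $W$. Counting affine pieces (Appendix B.1) shows that every non-affine $f\in C^2(\Omega)$ satisfies
$$E^{\rm wid}_L(f,N)\ge c_f(N+1)^{-2L},\qquad E^{\rm size}_L(f,W)\ge c_f(2W+1)^{-2\lceil L/2\rceil}.\tag{3}$$
The piece count behind the second bound is due to [7]. The following class lets us match both bounds with one construction.

**Definition 2.2.** For $K\ge1$ and real $S>0$, let $\mathcal N_K(S)$ be the set of functions that have both a realization of depth $K$ and width at most $S$, and a realization of depth $2K-1$ and size at most $S$.

We use three elementary rules.

* **(R1)** $\mathcal N_K(S)$ is closed under scalar multiplication, and $\mathcal N_K(S)+\mathcal N_K(S')\subset\mathcal N_K(S+S')$. Constants lie in $\mathcal N_K(1)$, and $\mathcal N_K(S)=\{0\}$ for $S<1$.
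* **(R2)** If $V\in\mathcal N_K(S)$ is univariate, then $x\mapsto V(\omega\cdot x+\tau)$ lies in $\mathcal N_K((d+1)S)$.
* **(R3)** Every function in $\mathcal N_K(S)$ has a realization of depth $2K$ and size at most $2S$.

The first follows by placing networks in parallel, and the second by changing the first layer. For the third, copy the neurons that feed the output into one more layer.

## 3 Main Results

Our first result shows that (3) is sharp for each individual smooth function.

**Theorem 3.1.** *Let $d,L\ge1$, and let $f\in C^{(2L+1)d}(\Omega)$ be non-affine. Then, for $N,W\ge1$,*
$$E^{\rm wid}_L(f,N)\asymp N^{-2L},\qquad E^{\rm size}_L(f,W)\asymp W^{-2\lceil L/2\rceil},$$
*with constants depending only on $f$ and $L$. The same holds in every norm $L^p(\Omega)$, $1\le p\le\infty$.*

*Proof.* For the upper bounds, apply Theorem 6.4 to a multiple of $f$ with $\beta=(2L+1)d$. Take $K=L$ for the width, and take $K=\lceil L/2\rceil$ and use (R3) for the size. The lower bounds hold in $L^1$ by Lemmas B.1 and B.2. ∎

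In particular, every non-affine $C^\infty$ function separates every pair of consecutive depths: the width it requires for error $\varepsilon$ is of exact order $\varepsilon^{-1/(2L)}$. For analytic functions we can also let the depth grow.

**Theorem 3.2.** *Let $f$ be non-affine on $\Omega$ and real-analytic on a neighborhood of $\Omega$. There are $c,C>0$, depending only on $f$, such that for all $N,L\ge1$, with $p=L\log_2(2N)$,*
$$c\,(N+1)^{-2L}\ \le\ E^{\rm wid}_L(f,N)\ \le\ p^{d+2}\left(\frac{Cp^d}{N}\right)^{2L}.$$

*Proof.* The lower bound is (3). The upper bound is proved in Section 6.2. ∎

Hence the error is $N^{-(2+o(1))L}$ whenever $N\to\infty$ and $\log L=o(\log N)$. In the regime $N\ge L^{d+\alpha}$ of [10], the theorem gives error at most $N^{-(2\alpha/(d+\alpha)-o(1))L}$, with depth $L$ in place of $O(L\log^2L)$.

We now turn to finite smoothness. For $\beta>0$, let $\mathcal H^\beta$ consist of the functions on $\Omega$ whose partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $1$, and whose derivatives of that order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $1$. For $S\ge2$, define $\varepsilon_K(S)$ by Table 1.

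| Smoothness | $\varepsilon_K(S)$ |
|---|---|
| $\beta<2Kd$ | $S^{-\beta/d}(\log S)^{1/2}$ |
| $\beta=2Kd$ | $S^{-2K}(\log S)^{2K+3/2}$ |
| $2Kd<\beta\le 2Kd+\frac{d-1}2$ | $S^{-2K}(\log S)^{1/2}$ |
| $\beta>2Kd+\frac{d-1}2$ | $S^{-2K}$ |

*Table 1. Upper bounds on the error over $\mathcal H^\beta$.*

**Theorem 3.3.** *Let $d,L\ge1$, $\beta>0$ and $K=\lceil L/2\rceil$. There are $c,C>0$ such that, for all $W\ge2$,*
$$c\max\big\{(W\log^2W)^{-\beta/d},\,W^{-2K}\big\}\ \le\ \sup_{f\in\mathcal H^\beta}E^{\rm size}_L(f,W)\ \le\ C\,\varepsilon_K(W).$$

*Proof.* The upper bound follows from Theorem 6.4 and (R3). The lower bounds are Lemma B.3, and (3) applied to a small multiple of $x_1^2$. ∎

**Corollary 3.4.** *At depth $L$, the worst-case error over $\mathcal H^\beta$ is*
$$W^{-\min\{\beta/d,\ 2\lceil L/2\rceil\}+o(1)}.$$
*The exponent equals $\beta/d$ if and only if $L\ge 2\lceil\beta/(2d)\rceil-1$.*

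The corollary concerns exponents. We do not claim that the logarithms in Table 1 are sharp. They are absent from [16], at the larger depth (2), and from [24] for $L=1$ and $\beta<(d+3)/2$. Unlike [16], we do not quantize the weights.

Section 4 introduces the intermediate model, Section 5 simulates it by networks, and Section 6 builds the approximations.

## 4 Subdivision machines

### 4.1 The model

Fix an odd integer $s\ge3$, and let $\mathcal D_s=\{-\frac{s-1}2,\dots,\frac{s-1}2\}$. Every integer has a unique representation $si+a$ with $i\in\mathbb Z$ and $a\in\mathcal D_s$. We write
$$\Lambda(z)=\max\{1-|z|,0\}=\rho(z+1)-2\rho(z)+\rho(z-1).$$

**Definition 4.1.** A *subdivision machine* with base $s$, $K$ stages and $r$ registers consists of

* initial vectors $y^1_i\in\mathbb R^r$, $i\in\mathbb Z$, which vanish for $|i|>s$;
* matrices $A^\ell_a\in\mathbb R^{r\times r}$, for $1\le\ell<K$ and $a\in\mathcal D_s$;
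* an output vector $v\in\mathbb R^r$.

Its later register values and its *output function* are
$$y^{\ell+1}_{si+a}=A^\ell_a\,y^\ell_i,\qquad V(t)=\sum_{j\in\mathbb Z}\langle v,y^K_j\rangle\,\Lambda(s^Kt-j).\tag{4}$$

The vector $y^\ell_j$ belongs to the grid point $j/s^\ell$, and $V$ is the piecewise linear interpolant of the final values. Each index $j$ at stage $\ell$ descends from a unique index $i$ at stage $1$, its *ancestor*. Summing the contributions of the digits gives
$$|j/s^\ell-i/s|<1/(2s).\tag{5}$$

### 4.2 The cost of extracting digits

A direct simulation would compute a digit $a$ and then use it to select $A^\ell_a y$. This takes at least two consecutive nonlinear operations. It also fails near cell boundaries, because digits are discontinuous. To attain (1) we cannot spare a layer for either difficulty, since every layer must multiply the number of pieces by a factor of order $N$.

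We therefore store each register value as the *height* of a hat function. If two neighboring hats have the same positive height, the ReLU of a weighted difference between them has a new breakpoint. Its position does not depend on the height, while its change of slope is proportional to the height. One layer can thus refine the grid and transport the registers at once.

## 5 Simulation of subdivision machines by ReLU networks

Let $\mathcal P_s$ be the space of continuous functions that vanish outside $(-1,1)$ and are affine between consecutive points of $s^{-1}\mathbb Z$. For $0<\theta\le1$, set
$$\psi_{\pm,\theta}(z)=\rho\big(\theta\Lambda(z)-(1-\theta)\Lambda(z\mp1)\big).$$
Let $\Psi_s$ be the set of these functions for $\theta\in\{1/s,2/s,\dots,1\}$. Since $\psi_{+,1}=\psi_{-,1}=\Lambda$, it has $2s-1$ elements.

**Lemma 5.1.** *The set $\Psi_s$ is a basis of $\mathcal P_s$.*

*Proof.* The function $\psi_{+,\theta}$ equals $\theta(1+z)$ on $[-1,0]$, equals $\theta-z$ on $[0,\theta]$, and vanishes elsewhere. The function $\psi_{-,\theta}$ is its reflection. Hence $\Psi_s\subset\mathcal P_s$. For $\theta<1$, the only member with a breakpoint at $\pm\theta$ is $\psi_{\pm,\theta}$, so the members are linearly independent. Finally, $\dim\mathcal P_s=2s-1$. ∎

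**Theorem 5.2.** *The output function of a subdivision machine with base $s$, $K$ stages and $r$ registers has an exact realization on $\mathbb R$ of depth $K$ and width at most $12rs$. It also has one of depth $2K-1$ and size at most $240Kr^2s$.*

*Proof.* We first make the registers nonnegative. Using entrywise positive and negative parts, replace each initial vector $y$, each matrix $A$, and the vector $v$ by
$$\begin{pmatrix}y^+\\y^-\end{pmatrix},\qquad\begin{pmatrix}A^+&A^-\\A^-&A^+\end{pmatrix},\qquad\begin{pmatrix}v\\-v\end{pmatrix}.$$
The difference between the two halves of a register vector obeys the original recursion, so $V$ is unchanged. From now on, $y^\ell_i\in[0,\infty)^{2r}$.

For $c\in\{0,1,2\}$ and $e\in\{-1,0,1\}$, define
$$F^\ell_{c,e}(t)=\sum_{i\equiv c}y^\ell_i\,\Lambda(s^\ell t-i-e),$$
where all congruences are modulo $3$. At each stage, these vectors have $18r$ components in total, all nonnegative. We construct the layers so that the components at stage $\ell$ are linear combinations of the neurons in layer $\ell$.

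For $\ell=1$, the $2s+5\le12rs$ neurons $\rho(st-i)$, $|i|\le s+2$, suffice.

Suppose that layer $\ell<K$ has been constructed, and put $z=s^\ell t$. We have
$$\theta F^\ell_{c,0}-(1-\theta)F^\ell_{c,\pm1}=\sum_{i\equiv c}y^\ell_i\big[\theta\Lambda(z-i)-(1-\theta)\Lambda(z-i\mp1)\big].$$
The bracket vanishes outside $(i-1,i+2)$ for the upper sign, and outside $(i-2,i+1)$ for the lower sign. In either case these intervals are disjoint as $i$ ranges over one residue class. Since $y^\ell_i\ge0$, positive homogeneity gives
$$\rho\big(\theta F^\ell_{c,0}-(1-\theta)F^\ell_{c,\pm1}\big)=\sum_{i\equiv c}y^\ell_i\,\psi_{\pm,\theta}(z-i).\tag{6}$$
Let layer $\ell+1$ consist of the components of (6), for all $c$ and all members of $\Psi_s$. This takes $3\cdot2r(2s-1)\le12rs$ neurons. By Lemma 5.1, their linear combinations include all components of
$$\sum_{i\equiv c}y^\ell_i\,h(z-i),\qquad h\in\mathcal P_s.\tag{7}$$

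The recursion (4) gives
$$F^{\ell+1}_{c',e}(t)=\sum_{c=0}^2\ \sum_{\substack{a\in\mathcal D_s\\ sc+a\equiv c'}}A^\ell_a\sum_{i\equiv c}y^\ell_i\,\Lambda\big(s(z-i)-a-e\big).$$
The function $z\mapsto\Lambda(sz-a-e)$ lies in $\mathcal P_s$, because $|a+e|+1\le(s+3)/2\le s$. Each inner sum therefore has the form (7), which completes the induction. Since $V=\sum_c\langle v,F^K_{c,0}\rangle$, the first assertion follows.

For the second, insert after each layer $\ell<K$ a layer holding the $18r$ components of the vectors $F^\ell_{c,e}$. They are nonnegative, so the ReLU preserves them. An inserted layer costs at most $18r\cdot12rs$ weights, and each neuron in (6) then needs at most two weights. Together these are at most $240r^2s$ weights. The first layer and the output cost at most $2(2s+5)+12rs\le20rs$. ∎

## 6 Network constructions

We first run a subdivision machine on Taylor polynomials, and then on Fourier modes. The first construction, applied along many directions, then yields the result for Hölder classes. Except in Section 6.2, constants $C$ depend only on $d$, $K$ and $\beta$, and may change from line to line.

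### 6.1 Convergence rates for univariate functions

A *profile* is a function $u\in C^{2K}(\mathbb R)$ that vanishes outside $(-1,1)$. Its *amplitude* is $\max_{0\le q\le2K}\sup|u^{(q)}|$.

**Lemma 6.1.** *Let $u$ be a profile of amplitude $\alpha$, and let $s\ge3$ be odd. There is a $2\alpha$-Lipschitz function $V\in\mathcal N_K(Cs)$ that vanishes outside $(-1,1)$ and satisfies $\sup|u-V|\le\alpha s^{-2K}$.*

*Proof.* Let $P_i$ be the Taylor polynomial of $u$ of degree $2K-1$ at $i/s$. It is zero for $|i|\ge s$. Identify $\mathbb R^{2K}$ with the polynomials of degree less than $2K$, and define
$$y^1_i(X)=P_i\Big(\frac{i+X}s\Big),\qquad(A^\ell_ay)(X)=y\Big(\frac{a+X}s\Big),\qquad\langle v,y\rangle=y(0).$$
By induction, $y^\ell_j(X)=P_i((j+X)/s^\ell)$, where $i$ is the ancestor of $j$. The output function $V$ lies in $\mathcal N_K(Cs)$ by Theorem 5.2.

Put $\delta=s^{-K}$. By (5) and Taylor's theorem,
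$$|V(j\delta)-u(j\delta)|\le\frac{\alpha(2s)^{-2K}}{(2K)!}\le\frac{\alpha\delta^2}8.$$
Linear interpolation of $u$ adds an error of at most $\alpha\delta^2/8$. The slopes of $V$ are bounded by $\alpha+\alpha\delta/4$. Finally, if $|j\delta|\ge1$, then (5) forces $|i|\ge s$, so $V(j\delta)=0$. ∎

### 6.2 Convergence rates for analytic functions

*Proof of the upper bound in Theorem 3.2.* Here constants depend only on $f$. Let $P=2\lceil p\rceil+d+1$, so that $P\le Cp$ and $2^{-P}\le N^{-2L}$.

Choose an open neighborhood $U\subset(-\pi,\pi)^d$ of $\Omega$ on which $|\partial_j^qf|\le B^{q+1}q!$ for all $j$ and $q$, with a constant $B$. By [9, Theorem 1.4.2], there is $\chi\in C_c^\infty(U)$, equal to $1$ on $\Omega$, with $|\partial_j^q\chi|\le(CP)^q$ for $0\le q\le P$. The Leibniz rule gives $|\partial_j^P(\chi f)|\le B(C_1P)^P$ for a constant $C_1\ge1$. The Fourier coefficients of $\chi f$ consequently satisfy
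$$|c_k|\le B\min\{1,(C_1P/|k|_\infty)^P\}.$$
Discarding the frequencies with $|k|_\infty>2C_1P$ causes an error of at most
$$B\,2^{-(P-d-1)}\sum_{|k|_\infty>2C_1P}(C_1P/|k|_\infty)^{d+1}\le Cp^dN^{-2L}.$$
There remain $Q\le Cp^d$ frequencies.

For each remaining $k\ne0$, put $t=k\cdot x/|k|_1$, which lies in $[-1,1]$ for $x\in\Omega$. Use a machine with $L$ stages and register space $\mathbb C\cong\mathbb R^2$, given by
$$y^1_i=c_ke^{\mathrm i|k|_1i/s}\quad(|i|\le s),\qquad A^\ell_a=e^{\mathrm i|k|_1a/s^{\ell+1}},$$
and take the real part as output. By (5), all its grid points in $[-1,1]$ have ancestors with $|i|\le s$. It therefore interpolates $\operatorname{Re}(c_ke^{\mathrm i|k|_1t})$ with mesh $s^{-L}$, and the error is at most $Cp^2s^{-2L}$. By Theorem 5.2, it requires depth $L$ and width at most $24s$.

If $N\ge72Q$, choose the largest odd $s\le N/(24Q)$ and add these networks, placing $c_0$ in the output bias. The total error is at most $Cp^{d+2}(Cp^d/N)^{2L}$, and the leading constant can be absorbed into the bracket. If $N<72Q$, the zero network satisfies the claim once $C$ is large enough. ∎

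### 6.3 Convergence rates for Hölder functions

Treating Fourier modes separately is too expensive for the exponent $\beta/d$, because a mode has many oscillations. We instead use functions concentrated on thin slabs.

A *packet* is a function $x\mapsto u(\omega\cdot x+\tau)$, where $u$ is a profile. Its amplitude is that of $u$, and its *slab* is the set $\{x:|\omega\cdot x+\tau|<1\}$.

**Lemma 6.2.** *Let $F$ be a sum of at most $M\ge2$ packets, each with $|\omega|\le M$. Suppose that their amplitudes sum to $H$ and that no point lies in more than $D\ge1$ of their slabs. For every $S>0$, there is $\Phi\in\mathcal N_K(CS)$ with*
$$\|F-\Phi\|\le C\,\frac{H\sqrt D}M\Big(\frac MS\Big)^{2K}\min\big\{\sqrt D,\sqrt{\log(M+S)}\big\}.$$

*Proof.* See Appendix A.1. ∎

Frequencies of order $n$ can essentially be represented by $n^{d-1}$ directions with $n$ packets each. This gives the next estimate, where $\|g\|_2$ denotes the normalized $L^2$ norm on the torus $(\mathbb R/2\pi\mathbb Z)^d$.

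**Lemma 6.3.** *Let $n\ge1$ be an integer, and let $g$ be a real trigonometric polynomial whose frequencies satisfy $n/2<|k|_\infty\le n$. For every $S>0$, there is $\Phi\in\mathcal N_K(CS)$ with*
$$\|g-\Phi\|\le C\|g\|_2\Big(\frac{n^d}S\Big)^{2K}\lambda(n,S),\qquad\lambda(n,S)=\min\big\{n^{(d-1)/2},\sqrt{\log(2n+S)}\big\}.$$

*Proof.* See Appendix A.2. ∎

**Theorem 6.4.** *For every $f\in\mathcal H^\beta$ and $S\ge2$, there is $\Phi\in\mathcal N_K(CS)$ with $\|f-\Phi\|\le C\varepsilon_K(S)$.*

*Proof.* Extension [21, Chapter VI] followed by a smooth cutoff turns $f$ into a $2\pi$-periodic function of Hölder norm at most $C$. Jackson's theorem [23, Section 5.3] provides real trigonometric polynomials $f_j$, $j\ge0$, with frequencies $|k|_\infty\le2^j$ and uniform error at most $C2^{-j\beta}$ on the torus.

Choose $J$ with $2^{Jd}\le S<2^{(J+1)d}$. Write $f_J$ as a constant plus $\sum_{j=0}^Jg_j$, where $g_j$ collects the frequencies with $2^{j-1}<|k|_\infty\le2^j$. For $j\ge1$, the function $g_j$ is an orthogonal projection of $f_J-f_{j-1}$. Thus $\|g_j\|_2\le C2^{-j\beta}$, and this bound also holds for $j=0$.

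Apply Lemma 6.3 to $g_j$ with budgets $S_j\le S$ satisfying $\sum_jS_j\le CS$. By (R1), we obtain $\Phi\in\mathcal N_K(CS)$ with
$$\|f-\Phi\|\le CS^{-\beta/d}+C\sum_{j=0}^J2^{j(2Kd-\beta)}S_j^{-2K}\lambda(2^j,S_j).\tag{8}$$
Note that $\lambda(2^j,S_j)\le C\sqrt{\log S}$. It remains to choose the budgets.

If $\beta<2Kd$, take $S_j=S2^{-\eta(J-j)}$ with $\eta=(2Kd-\beta)/(4K)$. The sum in (8) is at most
$$C\,2^{J(2Kd-\beta)}S^{-2K}\sqrt{\log S}\ \sum_{j=0}^J2^{-(J-j)(2Kd-\beta)/2}\le CS^{-\beta/d}\sqrt{\log S}.$$

If $\beta=2Kd$, take $S_j=S/(J+1)$. The sum is at most $CS^{-2K}(\log S)^{2K+3/2}$.

If $\beta>2Kd$, take $S_j=S2^{-\eta j}$ with $\eta=(\beta-2Kd)/(4K)$. A geometric series bounds the sum by $CS^{-2K}\sqrt{\log S}$.

If moreover $\beta>2Kd+\frac{d-1}2$, use $\eta=(\beta-2Kd-\frac{d-1}2)/(4K)$ instead, together with $\lambda(2^j,S_j)\le2^{j(d-1)/2}$. The sum is then at most $CS^{-2K}$. ∎

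## Appendix A. Technical results on packets

### A.1 Sums of packets

We begin with a version of Maurey's sampling argument for functions with limited overlap.

**Lemma A.1.** *Let $M,B\ge2$. For $1\le j\le M$, let $h_j:\Omega\to\mathbb R$ be bounded by $\alpha_j$ and $B\alpha_j$-Lipschitz. Suppose that at most $D\ge1$ of these functions are nonzero at any point, and put $H=\sum_j\alpha_j$. For every $R>0$, there are scalars $\xi_j$, at most $2R$ of them nonzero, such that*
$$\Big\|\sum_j(1-\xi_j)h_j\Big\|\le C\,\frac{H\sqrt D}R\min\big\{\sqrt D,\sqrt{\log(BM)}\big\}.$$

*Proof.* Discard the indices with $\alpha_j=0$, and let $\pi_j=\min\{1,R\alpha_j/H\}$. Independently, set $\xi_j=1/\pi_j$ with probability $\pi_j$, and $\xi_j=0$ otherwise. By Markov's inequality, with probability at least $1/2$, at most $2R$ of the $\xi_j$ are nonzero.

The term $(1-\xi_j)h_j$ has mean zero, and it vanishes if $\pi_j=1$. Otherwise it is bounded by $H/R$ and is $BH/R$-Lipschitz. Hence the sum $X$ of these terms is bounded by $DH/R$ and is $MBH/R$-Lipschitz. For fixed $x$, Hoeffding's inequality gives
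$$\mathbb P\big(|X(x)|>t\sqrt D\,H/R\big)\le2e^{-t^2/2}.$$

Take a $1/(BM)$-net of $\Omega$ with at most $(CBM)^d$ points. For $t=C\sqrt{\log(BM)}$, the bound $|X|\le t\sqrt D\,H/R$ holds on the whole net with probability at least $3/4$. It implies $\|X\|\le(t\sqrt D+1)H/R$. Some outcome satisfies both this estimate and the bound on the number of nonzero scalars. ∎

*Proof of Lemma 6.2.* For a profile $u$ of amplitude $\alpha$, let $V_0=0$. For $\ell\ge1$, let $V_\ell$ be given by Lemma 6.1 with $s=3^\ell$. Then $u=\sum_{\ell\ge1}(V_\ell-V_{\ell-1})$ uniformly.

Composing with $\omega\cdot x+\tau$ decomposes each packet into *increments*. The increment at level $\ell$ vanishes outside the slab and lies in $\mathcal N_K(C3^\ell)$. It is bounded by $2\alpha\,3^{-2K(\ell-1)}$ and is $4\alpha M$-Lipschitz.

Put $\sigma=S/M$ and $\ell_0=\max\{0,\lfloor\log_3\sigma\rfloor\}$. Keep all increments at levels $1\le\ell\le\ell_0$. At each level $\ell>\ell_0$, apply Lemma A.1 with
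$$B=2M3^{2K\ell},\qquad R=R_\ell=M(\sigma/3^\ell)^{3/2}.$$
Nothing is kept once $2R_\ell<1$. The resulting finite sum $\Phi$ lies in $\mathcal N_K(CS)$, since
$$\sum_{\ell=1}^{\ell_0}M3^\ell+\sum_{\ell>\ell_0}R_\ell3^\ell\le CM\sigma=CS.$$
Its error is at most
$$C\,\frac{H\sqrt D}M\,\sigma^{-3/2}\sum_{\ell>\ell_0}3^{-(2K-3/2)\ell}\min\big\{\sqrt D,\sqrt{\ell+\log M}\big\}.$$
As $2K>3/2$, the series is bounded by a constant times its first term. The claim follows from $3^{\ell_0+1}>\sigma$ and $\ell_0+1+\log M\le C\log(M+S)$. ∎

### A.2 Decomposition of a frequency shell

*Proof of Lemma 6.3.* Split the frequencies into $d$ groups according to the first coordinate that attains $|k|_\infty$. After permuting coordinates, it suffices to approximate the real part of
$$\tilde g(x)=\sum_{n/2<|\kappa|\le n}e^{\mathrm i\kappa x_1}P_\kappa(x'),\qquad x=(x_1,x').$$
Here each $P_\kappa$ is a trigonometric polynomial of degree at most $n$ in each variable, and $\sum_\kappa\|P_\kappa\|_2^2\le\|g\|_2^2$. If $d=1$, the $P_\kappa$ are constants and the index $m$ below takes only the value $0$.

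*Step 1: directions.* Fix $\chi\in C_c^\infty((-\pi,\pi)^{d-1})$ equal to $1$ on $[0,1]^{d-1}$. Expand $\chi P_\kappa$ in a Fourier series on the centered cube of side $2\pi n/|\kappa|\in[2\pi,4\pi)$:
$$\chi(x')P_\kappa(x')=\sum_{m\in\mathbb Z^{d-1}}\gamma_{\kappa,m}\,e^{\mathrm i\kappa\,m\cdot x'/n}.$$
Set $q=2K(d+1)+d$. By the Leibniz rule, the derivatives of $\chi P_\kappa$ of order $q$ have $L^2$ norm at most $Cn^q\|P_\kappa\|_2$. Since $|\kappa|/n>1/2$, Parseval's identity yields
$$\sum_{\kappa,m}(1+|m|_\infty/n)^{2q}\,|\gamma_{\kappa,m}|^2\le C\|g\|_2^2.\tag{9}$$
On $\Omega$ we obtain the uniformly convergent ridge expansion
$$\tilde g(x)=\sum_mG_m(nx_1+m\cdot x'),\qquad G_m(z)=\sum_\kappa\gamma_{\kappa,m}e^{\mathrm i\kappa z/n}.$$

*Step 2: packets.* Let block $0$ consist of the indices with $|m|_\infty\le n$. For $b\ge1$, let block $b$ consist of those with $2^{b-1}n<|m|_\infty\le2^bn$. Fix a block and put $\mu=2^bn$. For its indices, $|nx_1+m\cdot x'|\le d\mu$ on $\Omega$.

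Choose a real $\varphi\in C_c^\infty((-1,1))$ with $\sum_{\nu\in\mathbb Z}\varphi(z-\nu)=1$. On $\Omega$, the contribution of the block to $\operatorname{Re}\tilde g$ is the sum of the packets with
$$u_{m,\nu}(z)=\varphi(z)\operatorname{Re}G_m(z+\nu),\qquad\omega=(n,m),\qquad\tau=-\nu,\qquad|\nu|\le d\mu.$$
These satisfy the hypotheses of Lemma 6.2 with
$$M=(2\mu+1)^{d-1}(2d\mu+1),\qquad D=2(2\mu+1)^{d-1}.$$

By the one-dimensional Sobolev inequality, their amplitudes obey
$$\alpha_{m,\nu}^2\le C\sum_{j=0}^{2K+1}\int_{\nu-1}^{\nu+1}|G_m^{(j)}(z)|^2\,dz.$$
The function $G_m$ has period $2\pi n$ and frequencies of modulus at most $1$. The intervals of integration overlap at most twice and are covered by $C\mu/n$ periods. Parseval's identity therefore gives $\sum_\nu\alpha_{m,\nu}^2\le C\mu\sum_\kappa|\gamma_{\kappa,m}|^2$.

By (9) and the Cauchy–Schwarz inequality, the total amplitude of the block is $H\le C\sqrt{M\mu}\,2^{-bq}\|g\|_2$. Since $\mu D\le M$, we conclude that
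$$H\sqrt D/M\le C2^{-bq}\|g\|_2.$$

*Step 3: summation.* Apply Lemma 6.2 to block $b$ with budget $S2^{-b}$. We have $M\le C2^{bd}n^d$, and the minimum in that lemma is at most $C2^{bd/2}\lambda(n,S)$. The error on the block is thus at most
$$C\,2^{b(-q+2K(d+1)+d/2)}\,\|g\|_2\,(n^d/S)^{2K}\lambda(n,S).$$
The power of two equals $2^{-bd/2}$, so both the errors and the budgets are summable over $b$. By (R1), only finitely many of the approximants are nonzero, and their sum lies in $\mathcal N_K(CS)$. ∎

## Appendix B. Lower bounds on the approximation error

### B.1 Individual functions

The next two lemmas prove (3), even for the $L^1$ norm.

**Lemma B.1.** *On any line, a network of depth $L$, width at most $N$ and size at most $W$ has at most $\min\{(N+1)^L,(2W+1)^{\lceil L/2\rceil}\}$ affine pieces.*

*Proof.* Consider an interval on which all neurons of one layer, or the inputs, are affine. Each neuron of the next layer has at most one breakpoint there. This gives the bound $(N+1)^L$.

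Only neurons with a nonzero incoming weight can have such a breakpoint. In the layer after that, a neuron with $q\ge1$ nonzero incoming weights has a pre-activation with at most $q+1\le2q$ pieces on the interval. Its ReLU adds at most one breakpoint per piece. Two consecutive layers, and likewise a single one, therefore divide the interval into at most $2W+1$ parts. ∎

**Lemma B.2.** *Let $f\in C^2(\Omega)$ be non-affine. If $\Phi$ is continuous and has at most $P$ affine pieces on every line, then $\|f-\Phi\|_{L^1(\Omega)}\ge c_fP^{-2}$.*

*Proof.* After a change of sign, there are a unit vector $e$, a constant $c>0$, and a cube in $\Omega$ with an edge parallel to $e$, on which $\partial_e^2f\ge c$. Let $a$ be the side length of this cube.

Consider a segment of length $3h$ in the cube, parallel to $e$, on which $\Phi$ is affine. Parametrized by $[0,3h]$, the error $g=f-\Phi$ satisfies
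$$g(t)-2g(t+h)+g(t+2h)\ge ch^2,\qquad0\le t\le h.$$
Integration over $t$ gives $2\int_0^{3h}|g|\ge ch^3$. Summing over at most $P$ pieces and using convexity, the $L^1$ error along each full segment is at least $ca^3/(54P^2)$. Fubini's theorem finishes the proof. ∎

### B.2 Hölder classes

**Lemma B.3.** *For fixed $d,\beta,L$ and all $W\ge2$,*
$$\sup_{f\in\mathcal H^\beta}E^{\rm size}_L(f,W)\ge c\,(W\log^2W)^{-\beta/d}.$$

*Proof.* Divide $\Omega$ into $m^d$ equal cubes. Placing a rescaled smooth bump in each, we find functions in $\mathcal H^\beta$ that take the values $\pm c_0m^{-\beta}$ at the centers, with arbitrary signs. If the supremum is less than $c_0m^{-\beta}$, networks of size at most $W$ realize all $2^{m^d}$ sign patterns there.

After deleting neurons with no nonzero incoming weight or bias, such networks have width at most $W$. They therefore belong to at most $(CW^2)^W$ architectures. By [3], a ReLU architecture of depth $L$ with $O(W)$ parameters has VC dimension $O(WL\log W)$. Sauer's lemma gives
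$$2^{m^d}\le(CW^2)^W\,(m^d+1)^{CW\log W},$$
and hence $m^d\le C'W\log^2W$. Taking the least integer $m$ that violates this inequality proves the claim. ∎
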